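# A Short Proof of the Guarantee for Learning to Rank an Assortment of Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira, Parthasarathy, and Sekar study a retailer that learns from clicks how to rank products for customers with limited attention. Their main theorem says that, with probability $1-\delta$, the Threshold Acceptance Algorithm attains a $\frac{1}{2+\alpha}$ fraction of the optimal engagement, up to an additive $\epsilon$. We prove this theorem in about a page, with the same algorithm, sample size, and constants. One inclusion of events compares the learned ranking with the optimum, and sampling errors are charged to acceptances, of which there are at most $n$. The only outside result we use is Hoeffding's inequality. The proof covers every $\alpha>0$, whereas the original proof assumes $\log_{1+\alpha}(n/\epsilon)\le n$. The factor of one-half for the Greedy and Simple Learning Algorithms follows from the same inclusion.

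*Key words:* Product Ranking, Online Learning, Threshold Algorithms, Union Bound

## 1. Introduction

A visitor to an online store often looks at a few products and leaves if none appeals to her. The order of the products therefore affects how many visitors stay. Ferreira et al. (2022), henceforth FPS, model this behavior and give algorithms that learn a good order from clicks alone.

In this paper, we revisit their analysis of the Threshold Acceptance Algorithm. This is the new learning method of their paper, and we take its guarantee (their Theorem 4) as the main theorem.[^1] The original proof expands a product of click indicators into a telescoping sum, bounds each term with a two-case lemma on conditional probabilities, and then tracks estimation errors threshold by threshold.

We make three contributions. First, we replace the expansion and the lemma by a two-sentence observation about a single customer (Proposition 1). It needs no submodularity, telescoping, induction, or independence between clicks.

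Second, we control sampling errors using the fact that each product is accepted at most once and each rank is filled at most once. The number of thresholds then drops out of the failure probability. The proof in FPS takes $\log_{1+\alpha}(n/\epsilon)$ to be an integer no larger than $n$, although the theorem has no such hypothesis. The restriction excludes ordinary parameter values: for $n=48$, $\epsilon=0.01$, and $\alpha=0.1$, there are 89 thresholds. We prove the theorem as stated.

Third, we recover Theorems 1 and 2 of FPS and the first part of their Theorem 3 with unchanged constants. For the second part of that theorem, whose proof FPS omit, our additive error is twice theirs (see Section 4.1). The main theorem does not depend on any of these results.

[^1]: Theorem and equation numbers refer to the manuscript version of FPS. Our four theorems are numbered to match.

### 1.1. Related Literature

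**Connections to Product Ranking:** The offline factor of one-half has been reproved several times, as summarized in Table 1. The shortest proofs we know are those of Asadpour et al. (2020, Proposition 1) and Zhang et al. (2022, Theorem 1). These proofs, and that of Kleinberg et al. (2022), assume exact greedy choices and do not treat thresholds or sampling. Niazadeh et al. (2021) obtain the factor of one-half online with a different algorithm. We know of no proof of the main theorem other than the original.

| | Structure to be established first | Comparison with the optimum |
|---|---|---|
| FPS | Lemma on clicks under two rankings | Telescoping a product of indicators |
| Asadpour et al. (2020), Zhang et al. (2022) | Monotonicity and submodularity for each window | Telescoping each window's function and exchanging sums |
| Kleinberg et al. (2022) | Ordered submodularity | Induction over hybrid rankings |
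| This paper | Click coins drawn in advance | Union bound |

**Table 1** Ingredients of the Proofs of the Factor One-Half

**Connections to Submodular Optimization:** The inequality in Proposition 1 is not new; it appears at (32)–(33) in FPS. Charging the optimal product at each rank to the chosen product at that rank goes back to the locally greedy analysis of Fisher et al. (1978), and all the proofs in Table 1 do so. Our simplification is to make the charge on one realized customer. Unlike the submodular proofs, it applies only to coverage objectives. These include the whole FPS model, as Asadpour et al. (2020) note. Drawing coins in advance is a standard device (see Kempe et al. 2003) and is implicit in Lemma 1 of FPS. Our proof of Theorem 2 is the recursion of Nemhauser et al. (1978), with additive errors as in Radlinski et al. (2008).

**Connections to Learning Algorithms:** Decreasing thresholds, and the use of the preceding pass to bound marginal gains, are due to Badanidiyuru and Vondrák (2014). Noisy versions for set selection are analyzed by Chen et al. (2023) and Nie et al. (2023). Like FPS, they take a union bound over all tests. We instead compare the probability of a wrong acceptance with that of a right one. The likelihood-ratio step in this comparison is classical, in the spirit of Wald (1945), but we have not seen it used to remove the dependence on the number of thresholds.

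## 2. Model

We use the model of FPS. A ranking is a list $\pi=(\pi_1,\dots,\pi_n)$ of the products $[n]$, with $\pi_r$ in rank $r$. A list may end in blanks, which we treat as products that nobody clicks.

Customers are independent, and each has a type $(\boldsymbol p,\boldsymbol f,k)$ drawn from an arbitrary joint distribution $\mathcal D$. She views ranks $1,\dots,k$ in order; $k\in[n]$ is her *first impression window*. On viewing product $i$, she clicks with probability $p_i+f_i(\chi)$, where $\chi$ is the set of products she has clicked so far and $f_i(\emptyset)=0$. She is *hooked* if she clicks at least once within her window. Let $F(\pi)$ be the probability of this event, written $\mathbb E[H_t(\pi)]$ in FPS, and let $\pi^*$ be a complete ranking that maximizes $F$.

### 2.1. Model Discussion

**Liked Products:** Give the customer independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, independent of her type, and let her click a viewed product $i$ when $U_i<p_i+f_i(\chi)$. This reproduces the model. Say that she *likes* the products in
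$$S=\{i: U_i<p_i\},$$
a set that does not depend on the ranking. Since $f_i(\emptyset)=0$, her first click falls on the first liked product in her window. She is hooked exactly when there is such a product, so the bias functions play no further role.

**Marginal Benefits:** For a fixed ranking $\pi$, define
$$E_r(i)=\{k\ge r,\ \ i\in S,\ \ \pi_1,\dots,\pi_{r-1}\notin S\},\qquad \Delta_r(i)=\Pr(E_r(i)).$$
If $i$ is among $\pi_1,\dots,\pi_{r-1}$, then $\Delta_r(i)=0$. Otherwise, $\Delta_r(i)$ is the probability that $i$ receives the first click when placed directly after these products. The events $E_r(i)$ shrink as $r$ grows, so $\Delta_r(i)$ is nonincreasing in $r$. We write
$$g_r=\Delta_r(\pi_r),\qquad m_r=\max_{i\in[n]}\Delta_r(i)$$
for the benefit obtained and the best benefit available at rank $r$. Sorting hooked customers by the rank of their first click gives $F(\pi)=\sum_r g_r$. When $\pi$ is random, all these quantities refer to a fresh customer with $\pi$ held fixed.

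## 3. Offline Assortment Ranking

We begin with a bound that holds however the ranking was chosen. All proofs are in Appendix A.

**PROPOSITION 1.** *Every ranking $\pi$ satisfies $F(\pi^*)\le F(\pi)+\sum_{r=1}^n m_r$.*

The reason is that a customer whom $\pi^*$ hooks at rank $r$, and whom $\pi$ loses, belongs to $E_r(\pi^*_r)$.

When $\mathcal D$ is known, the *Greedy Algorithm* fills the ranks in order, each time with an unranked product that maximizes $\Delta_r$. It has $g_r=m_r$, so the sum in Proposition 1 equals $F(\pi)$. This proves the following result.

**THEOREM 1 (FPS).** *The greedy ranking $\pi$ satisfies $F(\pi)\ge\frac12F(\pi^*)$.*

The factor improves when the window carries no information about preferences.

**THEOREM 2 (FPS).** *If $k$ is independent of $\boldsymbol p$, the greedy ranking satisfies $F(\pi)\ge(1-\frac1e)F(\pi^*)$. More generally, under this assumption every ranking satisfies*
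$$F(\pi)\ge\Big(1-\frac1e\Big)F(\pi^*)-\sum_{r=1}^n(m_r-g_r).\tag{1}$$

## 4. Online Assortment Ranking

Now suppose that $\mathcal D$ is unknown. By Proposition 1, it suffices to show that a learning algorithm makes $g_r$ nearly as large as $m_r$ at every rank.

### 4.1. Simple Learning Algorithm

An $(\epsilon',\delta')$-PAC bandit algorithm returns, with probability at least $1-\delta'$, an arm whose mean is within $\epsilon'$ of the largest. The *Simple Learning Algorithm* calls such a routine to fill each rank $r$ in turn. The arms are the unranked products, and arm $i$ pays the indicator of $E_r(i)$.

**THEOREM 3.** *With an $(\epsilon',\delta/n)$-PAC routine, the Simple Learning Algorithm returns a ranking $\pi$ for which the following hold with probability at least $1-\delta$:*

1. *$F(\pi)\ge\frac12F(\pi^*)-\frac12n\epsilon'$.*
2. *$F(\pi)\ge(1-\frac1e)F(\pi^*)-n\epsilon'$, provided $k$ is independent of $\boldsymbol p$.*

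FPS take $\epsilon'=2\epsilon/n$ and state an additive error of $\epsilon$ in both parts. Part 1 matches their statement. Part 2 gives $2\epsilon$ for that choice, and requires $\epsilon'=\epsilon/n$ to give $\epsilon$.

### 4.2. Threshold Acceptance Algorithm

Fix $\alpha>0$ and $\epsilon,\delta\in(0,1)$, and set
$$\eta=\frac{\epsilon}{n},\qquad L=\Big\lceil \frac{1}{\eta^{2}}\ln\frac{n}{\sqrt\delta}\Big\rceil .$$
Algorithm 1 is Algorithm 3 of FPS with the parameters of their Theorem 4.

> **Algorithm 1: Threshold Acceptance**
>
> Start with threshold $\tau=1$ and current rank $r=1$. While $\tau\ge\eta$ and $r\le n$, make the following *pass*.
>
> 1. *Test* each unranked product $i$ in turn by showing $(\pi_1,\dots,\pi_{r-1},i)$ to $L$ new customers. If at least $\tau L$ of them click only on $i$, *accept* it: set $\pi_r=i$ and increase $r$ by one. Otherwise *reject* it for this pass.
> 2. Replace $\tau$ by $\tau/(1+\alpha)$.
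>
> Any remaining ranks are left blank or filled arbitrarily.

**THEOREM 4 (FPS).** *With probability at least $1-\delta$, Algorithm 1 returns a ranking $\pi$ with*
$$F(\pi)\ge\frac{1}{2+\alpha}F(\pi^*)-\epsilon .$$
*It always uses at most $nL\big(1+\log_{1+\alpha}\frac n\epsilon\big)=O\big(\frac{n^3}{\epsilon^2}\log_{1+\alpha}(\frac n\epsilon)\log(\frac{n}{\sqrt\delta})\big)$ customers.*[^2]

The product accepted at rank $r$ met some threshold $\tau$, while all its competitors failed the threshold $(1+\alpha)\tau$ one pass earlier. Up to sampling error, this gives $m_r\le(1+\alpha)g_r$, and Proposition 1 finishes the argument.

When $\alpha$ is very small there are many passes, and a product may well be accepted at a threshold far above its true benefit. This does no harm if the product is nearly the best one available. We therefore count only two outcomes of a test as *errors*:

- a *false rejection*, in which $i$ is rejected although $\Delta_r(i)>\tau+\eta$;
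- a *false acceptance*, in which $i$ is accepted although $\Delta_r(i)+\eta<\min\{\tau,m_r\}$.

With this definition, the probability that any error occurs is at most $\delta$, however many passes are made (Lemma 1 in Appendix A).

[^2]: Logarithmic factors inside $O(\cdot)$ are read as being at least one.

## 5. Conclusion

The guarantee for the Threshold Acceptance Algorithm rests on two facts. The customers that a ranking loses to the optimum are covered by $n$ first-click events, and the algorithm's errors can be charged to its at most $n$ acceptances. Neither fact involves the bias functions, the correlation between preferences and windows, or the spacing of the thresholds. In particular, a retailer can decrease $\alpha$ as far as it wishes without increasing the number of customers per test.

## References

Asadpour A, Niazadeh R, Saberi A, Shameli A (2020) Ranking an assortment of products via sequential submodular optimization. arXiv:2002.09458.

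Badanidiyuru A, Vondrák J (2014) Fast algorithms for maximizing submodular functions. *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 1497–1514.

Chen W, Xing S, Crawford VG (2023) A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155.

Ferreira KJ, Parthasarathy S, Sekar S (2022) Learning to rank an assortment of products. *Management Science* 68(3):1828–1848.

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8:73–87.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. *Proc. 9th ACM SIGKDD Conference*, 137–146.

Kleinberg J, Ryu E, Tardos É (2022) Ordered submodularity and its applications to diversifying recommendations. arXiv:2203.00233.

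Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14:265–294.

Niazadeh R, Golrezaei N, Wang J, Susan F, Badanidiyuru A (2021) Online learning via offline greedy algorithms: Applications in market design and optimization. arXiv:2102.11050.

Nie G, Nadew YY, Zhu Y, Aggarwal V, Quinn CJ (2023) A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326.

Radlinski F, Kleinberg R, Joachims T (2008) Learning diverse rankings with multi-armed bandits. *Proc. 25th International Conference on Machine Learning*, 784–791.

Wald A (1945) Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16(2):117–186.

Zhang G, Tatti N, Gionis A (2022) Ranking with submodular functions on a budget. arXiv:2204.04168.

## Appendix A: Proofs

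The main theorem uses only Proposition 1 and Lemma 1.

**Proof of Proposition 1:** A customer hooked by $\pi^*$ likes $\pi^*_r$ for some $r\le k$. If $\pi$ does not hook her, she likes none of $\pi_1,\dots,\pi_k$, and so $E_r(\pi^*_r)$ occurs. By the union bound,
$$F(\pi^*)\le F(\pi)+\sum_r\Delta_r(\pi_r^*)\le F(\pi)+\sum_r m_r.\qquad\square$$

**Proof of Theorem 2:** Let $d_r(i)=\Pr(i\in S,\ \pi_1,\dots,\pi_{r-1}\notin S)$ and $\ell_r=\max_i d_r(i)-d_r(\pi_r)\ge0$. Since $S$ and $k$ are independent, $\Pr(k\ge r)\,\ell_r=m_r-g_r$. Fix $K\in[n]$ and put
$$y_r=\Pr(S\text{ meets }\{\pi^*_1,\dots,\pi^*_K\})-\Pr(S\text{ meets }\{\pi_1,\dots,\pi_r\}).$$
By the union bound,
$$y_{r-1}\le\sum_{j\le K}d_r(\pi^*_j)\le K\big(d_r(\pi_r)+\ell_r\big)=K(y_{r-1}-y_r+\ell_r).$$
Thus $y_r\le(1-\frac1K)y_{r-1}+\ell_r$, and iterating gives $y_K\le y_0/e+\sum_{r\le K}\ell_r$. Averaging with weights $\Pr(k=K)$ yields
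$$F(\pi^*)-F(\pi)\le \frac1e F(\pi^*)+\sum_r(m_r-g_r),$$
which is (1). The last sum vanishes for the greedy ranking. $\square$

**Proof of Theorem 3:** Given the past, the call at rank $r$ achieves $m_r\le g_r+\epsilon'$ with probability at least $1-\delta/n$. Hence all $n$ of these inequalities hold with probability at least $1-\delta$. Substituting them into Proposition 1 gives part 1, and substituting them into (1) gives part 2. $\square$

**Proof of Theorem 4:** There are at most $1+\log_{1+\alpha}(n/\epsilon)$ passes, each using at most $nL$ customers. This proves the second claim.

By Lemma 1 below, it remains to prove the guarantee for a run with no errors. Fix a rank $r$. Let $\tau$ be the threshold at which a product was accepted at rank $r$. If none was, let $\tau$ be the value of the threshold at termination, so that $\tau<\eta$. In either case,
$$\min\{\tau,m_r\}\le g_r+\eta.\tag{2}$$
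We also have
$$m_r\le(1+\alpha)\tau+\eta.\tag{3}$$
This is clear if $\tau=1$. Otherwise, each product $i\notin\{\pi_1,\dots,\pi_{r-1}\}$ was rejected at some rank $r'\le r$ in the pass with threshold $(1+\alpha)\tau$. That rejection was not false, so $\Delta_r(i)\le\Delta_{r'}(i)\le(1+\alpha)\tau+\eta$.

Inequality (3) remains true, trivially, with $m_r$ in place of $\tau$. Together with (2), this gives
$$m_r\le(1+\alpha)\min\{\tau,m_r\}+\eta\le(1+\alpha)g_r+(2+\alpha)\eta .$$
Summing over $r$ and applying Proposition 1, we obtain $F(\pi^*)\le(2+\alpha)\big(F(\pi)+\epsilon\big)$. $\square$

The remaining lemma uses the binomial case of Hoeffding (1963, Theorem 1): for $0\le q<s<1$,
$$\Pr\big(\mathrm{Bin}(L,q)\ge sL\big)\ \le\ \Big(\frac qs\Big)^{sL}\Big(\frac{1-q}{1-s}\Big)^{L-sL}\ \le\ e^{-2L(s-q)^2}.\tag{4}$$

**LEMMA 1.** *Algorithm 1 makes an error with probability at most $\delta$.*

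**Proof of Lemma 1:** Let $\gamma=e^{-2L\eta^2}\le\delta/n^2$ and $A_\tau(p)=\Pr(\mathrm{Bin}(L,p)\ge\tau L)$, which is nondecreasing in $p$. Given the past, a test of $i$ at rank $r$ and threshold $\tau$ accepts with probability $A_\tau(\Delta_r(i))$.

*False rejections.* Fix a product $i$, and consider its first test, if any, with $\Delta_r(i)>\tau+\eta$. By (4) with $q=1-\Delta_r(i)$ and $s=1-\tau$, this test rejects with probability at most $\gamma$. If it accepts, $i$ is never tested again. So the probability of any false rejection is at most $n\gamma$.

*False acceptances.* We first note that
$$A_\tau(q)\le\gamma A_\tau(p)\qquad\text{whenever } q+\eta<\min\{\tau,p\}.\tag{5}$$
Indeed, put $s=q+\eta$. The ratio of the probabilities of $x$ successes under $\mathrm{Bin}(L,q)$ and $\mathrm{Bin}(L,s)$ is $(\frac qs)^x(\frac{1-q}{1-s})^{L-x}$. It is nonincreasing in $x$, so by (4) it is at most $\gamma$ for $x\ge sL$. Summing over $x\ge\tau L$ gives $A_\tau(q)\le\gamma A_\tau(s)\le\gamma A_\tau(p)$.

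Now fix $r$, and condition on the history up to the moment when $r$ becomes the current rank, if it does. This fixes $m_r$ and an unranked product $b$ with $\Delta_r(b)=m_r$. Accepting $b$ at rank $r$ is never false. By (5), a test at rank $r$ of any of the other $n-r$ unranked products is a false acceptance with probability at most $\gamma A_\tau(m_r)$. The pass in progress therefore contributes at most $(n-r)\gamma$.

Consider a later pass, with threshold $\tau$, given that it begins with rank $r$ still current. It makes a false acceptance at rank $r$ with probability at most $(n-r)\gamma A_\tau(m_r)$. It fills rank $r$ with probability at least $A_\tau(m_r)$, because the rank stays empty only if $b$ is tested there and rejected. Hence, for each later pass $j$,
$$\Pr(\text{false acceptance at rank } r\text{ in pass } j)\le(n-r)\gamma\,\Pr(\text{rank } r\text{ is filled in pass } j).$$
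The events on the right are disjoint, so all later passes together contribute at most $(n-r)\gamma$.

In total, the probability of an error is at most
$$n\gamma+\sum_{r=1}^n2(n-r)\gamma=n^2\gamma\le\delta.\qquad\square$$

**REMARK 1.** If there are at most $n$ passes, which is essentially the case treated by FPS, Lemma 1 takes one line: there are at most $n^2$ tests, each admits at most one kind of error, and by (4) that error has probability at most $\delta/n^2$. The charging argument is needed only for the values of $\alpha$ beyond this range.
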